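\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\LRU}{\textnormal{\texttt{LRU}}}
\newcommand{\LFU}{\textnormal{\texttt{LFU}}}
\newcommand{\LeCaR}{\textnormal{\texttt{LeCaR}}}
\newcommand{\HMC}{\textnormal{\texttt{H-MC}}}
\newcommand{\ST}{\textnormal{\texttt{ST}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Mixing LRU and LFU: Exact Regret of Eviction Selection\\ and Optimal Upload Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

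\begin{document}
\maketitle

\begin{abstract}
At every miss, the caching policy \LeCaR{} decides whether to apply the \LRU{} or the \LFU{} eviction rule to its own cache. Ben Mazziane and Zou recently proved that its regret against the better of \LRU{} and \LFU{} is linear in the number $T$ of requests. We show that the same is true of \emph{every} online way of making this decision, and we find the exact constant. For cache capacity $C\ge2$, the minimax regret of this class is $(v_C+o(1))T$, where
$v_C=\frac{C-1}{C+1}\left(\frac{C+1}{2C}\right)^{2C/(C-1)}$
increases from $27/256$ to $1/4$. The constant does not change if the frequency counters of evicted items are kept for $o(T)$ evictions. If they are kept forever, the minimax regret falls to $\Theta(\sqrt{CT})$. We then consider arbitrary policies that prefetch at most $P$ files in expectation, and show that their minimax regret is $\Theta\big(\sqrt T+CT/(P+\sqrt{CT})\big)$. For $P\le T$, this rate is attained with at most two prefetches in any step.
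\end{abstract}

\noindent\textbf{Keywords:} Caching, Experts problem, Minimax regret, Upload cost

\section{Introduction}

A cache with room for $C$ files must discard one whenever it admits another. \emph{Least Recently Used} (\LRU) bases this decision on recency and \emph{Least Frequently Used} (\LFU) on popularity. Each can be far better than the other, which has led to adaptive policies such as \texttt{ARC}~\cite{arc}, \LeCaR~\cite{lecar} and \texttt{Cacheus}~\cite{cacheus}. A natural target for such a policy is small \emph{regret}: on every sequence of $T$ requests, it should miss little more than the better of \LRU{} and \LFU.

One approach simulates both policies on virtual caches and imitates one of them. Fiat et al.~\cite{fiat} combined paging algorithms in this way at a multiplicative loss. The randomized combiner of Blum and Burch~\cite{bb} gives regret $\cO(\sqrt{CT})$ while loading files only on demand; see also~\cite{eks}. Gramacy et al.~\cite{gramacy} studied experimentally the benefit of also fetching files that were not requested, which we call \emph{prefetching}.

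\LeCaR{} takes another approach. It keeps one cache, lets each rule nominate a victim in that cache, and learns which nomination to accept. We call any policy of this form a \emph{selector}. Ben Mazziane and Zou~\cite{bz} proved that \LeCaR{} has regret $\Omega(T)$. Their proof analyzes the Markov chain of \LeCaR's weights, so it leaves open whether a better learning rule would succeed. Moreover, their trace produces at most one excess miss per $4C-2$ requests, an effect that vanishes for large caches.

The same paper proposes \HMC, which follows one of two virtual caches and has $\cO(\sqrt T)$ regret and $\cO(\sqrt T)$ expected switches. Its number of switches is minimal among policies with the same selection probabilities. A switch may, however, upload about $C$ files at once. Accounting for uploaded files and avoiding such bursts are left as future work in~\cite{bz}. Two questions therefore remain.
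\begin{enumerate}\itshape
\item Can any selector have sublinear regret? If not, what is the best possible rate?
\item How many uploads does a given regret require, and can they be spread over time?
\end{enumerate}

\subsection*{Contributions}

We answer both questions with matching upper and lower bounds.

\step{Every selector has linear regret.}
Theorem~\ref{thm:main} shows that the minimax regret of selectors is $(v_C+o(1))T$, with an explicit $v_C\in[27/256,1/4)$. For deterministic selectors the constant is $(C-1)/(2C)$. The lower bound allows any computation on the entire past. The obstacle is that leaving \LFU{} is irreversible: once the counters of its popular items are lost, neither rule can bring these items back on a suitable trace. A selector thus faces a stopping problem, which we solve exactly. The optimal selector uses a random threshold, an idea from ski rental~\cite{karlin} that was also used for single-switch online learning in~\cite{smart}. For \LeCaR{} itself, with any parameters, we obtain regret at least $\frac{C-1}{C+1}T-\cO(C+\log T)$ (Cor.~\ref{cor:lecar}). This approaches the trivial upper bound $T$ as $C$ grows.

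\step{Regret versus uploads.}
Theorem~\ref{thm:upload} determines, up to absolute constants, the minimax regret for every prefetch budget. In particular, the bound of~\cite{bb} is tight for the specific pair \LRU{} and \LFU, and the $\cO(C\sqrt T)$ prefetches of \HMC{} are necessary for regret $\cO(\sqrt T)$ when $C$ is large. The closest result we know is the trade-off between regret and switches for experts, due to Altschuler and Talwar~\cite{at}. Its lower bound does not apply here: a cache can mix the contents of the experts, it moves for free on misses, and the losses must come from a request sequence. The new features of our upper bound are that it has no bursts and still uses the optimal number of prefetches.

\step{Outline.}
Section~\ref{s:problem} gives the model. Section~\ref{s:selectors} treats selectors and Section~\ref{s:uploads} treats uploads. Section~\ref{s:conclusion} concludes, and the appendix contains the remaining proofs.

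\section{Problem Formulation}\label{s:problem}

Requests $\mathbf f=(f_1,\dots,f_T)$ are drawn from a catalog of $N$ items, and the cache has capacity $C\ge2$. A policy $\cA$ knows $T$. After step $t$ it holds a set $S_t^\cA$ of $C$ items, chosen using $f_1,\dots,f_t$ and private randomness. Request $t$ is a \emph{hit} if $f_t\in S_{t-1}^\cA$ and a \emph{miss} otherwise. We model an initially empty cache by $C$ dummy items that are never requested, have counter $0$, and have a fixed recency order. With $M_t^\cA$ the number of misses in the first $t$ steps, the regret is, as in~\cite{bz},
\[
\cR_T^\cA\triangleq\sup_{\mathbf f}\Big(\E\big[M_T^\cA\big]-\min\big\{M_T^{\LRU},M_T^{\LFU}\big\}\Big).
\]
The \emph{lead} of \LRU{} is $\Lambda_t\triangleq M_t^{\LFU}-M_t^{\LRU}$.

An item is \emph{fresh} if it is not a dummy and has not been requested before. As in~\cite{bz}, the lower bounds use fresh items; $N\ge(C+1)(T+1)$ suffices for all of them. The upper bounds hold for every $N$. All asymptotic notation hides absolute constants only, and all bounds are uniform in $C$ and $h$, defined below.

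\step{Uploads.}
The items of $S_t^\cA\setminus S_{t-1}^\cA$ are the \emph{uploads} of step $t$. An upload other than $f_t$ is a \emph{prefetch}. A \emph{demand} policy loads $f_t$ on each miss and never prefetches.

\step{Counters.}
A request increases the counter of the requested item by one. What happens after an eviction is governed by the \emph{counter memory} $h\in\{0,1,\dots,\infty\}$. An item evicted at step $s$ and next requested at step $t$ resumes from its old counter if fewer than $h$ evictions occur strictly between $s$ and $t$. Otherwise it resumes from $0$. The counter of an uncached item is the value from which it would resume at the next step. The model of~\cite{bz} is $h=0$, and $h=\infty$ gives exact request counts.

\step{Selectors.}
The \emph{\LRU{} candidate} of a cache is its least recently requested item. The \emph{\LFU{} candidate} is the least recently requested among its items of minimum counter. A \emph{selector} is a demand policy that always evicts one of its two candidates. The choice between them may depend in any way on the requests so far and on private randomness. The benchmarks \LRU{} and \LFU{} are the two selectors that always make the same choice.

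\LeCaR, as described in~\cite{bz}, is a selector with $h=0$. It chooses each rule with probability proportional to a weight. The two weights start equal, and a weight changes only when a previously evicted item is requested. Any variant that changes only how the weights are computed is also a selector.

We will use one property of \LFU. Let $\mu_t$ be the second smallest counter in $S_t^{\LFU}$. On a miss, the victim has counter at most $\mu_{t-1}$ and the other $C-1$ items have counters at least $\mu_{t-1}$. By induction,
\begin{equation}\label{e:mu}
\mu_t\text{ is nondecreasing, and every item outside }S_t^{\LFU}\text{ has counter at most }\mu_t.
\end{equation}

\section{Every selector has linear regret}\label{s:selectors}

Define
\[
\theta\triangleq\frac{C-1}{C+1},\qquad
x_C\triangleq\frac{\theta}{1+\theta}=\frac{C-1}{2C},\qquad
v_C\triangleq\max_{0\le x\le1}x(1-x)^{1/\theta}=\frac{\theta}{(1+\theta)^{1+1/\theta}}.
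\]
The maximum is attained at $x_C$. It increases with $C$, from $v_2=27/256$ to the limit $1/4$.

\begin{theorem}\label{thm:main}
For all $C\ge2$, $T\ge1$ and finite $h\ge0$,
\[
v_CT-\cO\big(\sqrt{CT}+C+h\big)\;\le\;\inf_{\cA\ \mathrm{selector}}\cR_T^\cA\;\le\;v_CT+\cO(C).
\]
For deterministic selectors, the same bounds hold with $x_C$ in place of $v_C$.
\end{theorem}

The proof rests on four claims, proved in Appendix~\ref{app:claims}. A \emph{loop} over a list of distinct items requests them cyclically. The first two claims limit what a selector can do on a loop.

\begin{claim}\label{c:cold}
Consider a loop over $\ell\ge2$ items that are uncached and have counter $0$ when it starts. If a selector has a hit in the loop, then all $\ell$ items are cached at the first such hit. In particular, there is no hit if $\ell=C+1$.
\end{claim}

\begin{claim}\label{c:warm}
From any state, a selector has at most $\theta n+4C$ hits in the first $n$ requests of a loop over $C+1$ items.
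\end{claim}

The third claim bounds how fast \LFU{} can gain on \LRU, in the spirit of relative interval analysis~\cite{dlm}. The fourth says when a selector can return to a benchmark.

\begin{claim}\label{c:gain}
For every request sequence and every $t\le T$, we have $\Lambda_T\ge\Lambda_t-\theta(T-t)-2C$.
\end{claim}

\begin{claim}\label{c:return}
Let $e=\LRU$, or let $e=\LFU$ and $h=\infty$. If a selector applies rule $e$ throughout a time interval, then it has at most $2C$ more misses than the benchmark $e$ in that interval.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the lower bound. Let $m=\lceil\sqrt{T/C}\,\rceil$ and $n=T-(C-1)(m+1)-h$. A sequence of fresh items shows that every selector has nonnegative regret, so we may assume $n>0$.

Let $A$ be a list of $C-1$ items, and let $B_1,B_2,\dots$ be disjoint lists of $C$ other items. Powers denote repetition. For $s\in\{0,\dots,n\}$, the sequence $\mathbf f^s$ has length $T$ and consists of four parts:
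\begin{enumerate}
\item the warm-up $A^{m+1}$;
\item the first $s$ requests of $B_1^mB_2^m\cdots$;
\item $h$ fresh items;
\item the first $n-s$ requests of the loop over $(A,y_1,y_2)$, where $y_1,y_2$ are fresh.
\end{enumerate}
During the warm-up, every selector evicts only dummies. We therefore compare the numbers of hits in parts 2--4.

\step{Hits of \LRU.}
In part 2, \LRU{} misses only the first request to each item. It has at least $s-T/m-C$ hits.

\step{Hits of \LFU.}
After the warm-up, the items of $A$ have counter $m+1$. Items of parts 2 and 3 are requested at most $m$ times. In part 4, $y_1$ and $y_2$ are never requested more often than any item of $A$. The cache always contains an item outside $A$, so \LFU{} never evicts an item of $A$. Since $A$ comes first in the loop, \LFU{} has at least $\theta(n-s)$ hits.

\step{Hits of a selector.}
Fix a selector $\cA$. On $\mathbf f^n$, let $\tau$ be the number of requests of part 2 after which its cache first contains no item of $A$, with $\tau=\infty$ if this does not happen in part 2. The sequences $\mathbf f^s$ and $\mathbf f^n$ agree until the end of part 2 of $\mathbf f^s$. Using the same random bits, we can thus use the same $\tau$ for all $s$.

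By Claim~\ref{c:cold}, the first hit in a block $B_i^m$ requires the cache to equal $B_i$. Hence $\cA$ has at most $(s-\tau)^+$ hits in part 2. It has none in part 3.

If $\tau\le s$, the $h$ evictions of part 3 erase all counters of $A$, and Claim~\ref{c:cold} shows that there is no hit in part 4. If $\tau>s$, Claim~\ref{c:warm} allows at most $\theta(n-s)+4C$ hits in part 4.

\step{The stopping problem.}
For real $s\ge0$, put $F(s)=\Pr(\tau\le s)$ and $\Phi(s)=\E(s-\tau)^+=\int_0^sF$. Let $r=\cR_T^\cA+T/m+4C$. Comparing $\cA$ with \LRU{} on $\mathbf f^n$, and with \LFU{} on $\mathbf f^s$, gives
\begin{align}
r&\ge n-\Phi(n),\label{e:lru}\\
r&\ge\theta(n-s)F(s)-\Phi(s).\label{e:lfu}
\end{align}
Inequality~\eqref{e:lfu} extends from integers to real $s\in[0,n]$, because $F(s)=F(\lfloor s\rfloor)$ and $\Phi$ is nondecreasing. It says that the function $(\Phi(s)+r)(1-s/n)^{1/\theta}$ has nonpositive derivative between consecutive integers. This function is continuous and equals $r$ at $s=0$. Since $\Phi$ is $1$-Lipschitz, \eqref{e:lru} gives $\Phi(s)+r\ge s$. Therefore
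\[
r\ge s(1-s/n)^{1/\theta}\qquad\text{for all }s\in[0,n],
\]
that is, $r\ge v_Cn$.

If $\cA$ is deterministic, \eqref{e:lru} gives $r\ge\min\{\tau,n\}$. When $\tau\le n$, \eqref{e:lfu} at $s=\tau$ also gives $r\ge\theta(n-\tau)$. Hence $r\ge x_Cn$. Both lower bounds follow, since $T-n$ and $T/m$ are $\cO(\sqrt{CT}+C+h)$.

\step{An optimal selector.}
Draw $X\in[0,x_C]$ with distribution function
\[
G(x)=\frac{v_C}{\theta}(1-x)^{-1-1/\theta},\qquad 0\le x\le x_C.
\]
This law has an atom at $0$, and $G(x_C)=1$. Direct integration gives, for $0\le z\le x_C$,
\begin{equation}\label{e:equal}
\E\Big[\one\{X\le z\}\big(X-z+\theta(1-z)\big)\Big]=\theta(1-z)G(z)-\int_0^zG=v_C.
\end{equation}
Since $\theta(1-x_C)=x_C$, the case $z=x_C$ yields $\E X=v_C$. For $z>x_C$, the left side of~\eqref{e:equal} equals $v_C-z+\theta(1-z)\le v_C$.

The selector simulates both benchmarks. It applies the \LFU{} rule up to the first time $\sigma\ge0$ with $\Lambda_\sigma\ge XT$, and the \LRU{} rule afterwards. Fix a request sequence and write $\max_{0\le t\le T}\Lambda_t=zT$, so that $\sigma$ exists exactly when $X\le z$. If $X>z$, then $M_T^\cA=M_T^{\LFU}\le M_T^{\LRU}+XT$. If $X\le z$, Claim~\ref{c:return} gives
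\[
M_T^\cA\le M_\sigma^{\LFU}+M_T^{\LRU}-M_\sigma^{\LRU}+2C\le M_T^{\LRU}+XT+2C+1.
\]
Thus $\E M_T^\cA\le M_T^{\LRU}+v_CT+2C+1$.

The maximum lead is reached at a time at least $zT$, so Claim~\ref{c:gain} gives $\Lambda_T\ge zT-\theta(1-z)T-2C$. Consequently,
\[
M_T^\cA-M_T^{\LFU}\le\one\{X\le z\}\big(X-z+\theta(1-z)\big)T+4C+1.
\]
By~\eqref{e:equal} and the bound following it, the expectation is at most $v_CT+4C+1$. With the deterministic choice $X=x_C$, both comparisons give at most $x_CT+4C+1$.
\end{proof}

\LeCaR{} leaves \LFU{} almost immediately, and so does much worse than the optimal selector.

\begin{corollary}\label{cor:lecar}
For every learning rate, discount factor and history length, even if they depend on $T$,
\[
\cR_T^{\LeCaR}\ge\frac{C-1}{C+1}\,T-\cO(C+\log T).
\]
\end{corollary}

\begin{proof}
Use $\mathbf f^s$ with $h=0$, $m=1$ and $s=3(C+\lceil\log_2T\rceil)$; the bound is trivial if $s>n$. Part 2 then consists of fresh items. The weights stay equal in this part, so each of its evictions applies the \LRU{} rule independently with probability $1/2$. After $C$ such evictions, no item of $A$ remains. If $Y$ is binomial with parameters $s$ and $1/2$, then
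\[
\Pr(\tau>s)\le\Pr(Y<C)\le2^C\,\E\big[2^{-Y}\big]=2^C(3/4)^s\le1/T.
\]
So \LeCaR{} has at most one expected hit after the warm-up, while \LFU{} has at least $\theta(n-s)$.
\end{proof}

The exact constant $v_C$ was derived for the tie-breaking rule of~\cite{bz}. Linear regret does not depend on that rule, as we show in Appendix~\ref{app:ties}.

\begin{proposition}\label{p:ties}
Let $h=0$. Every online demand policy that always evicts either its least recently requested item or an item of minimum counter has regret at least $T/80-\cO(C)$. This holds however the policy and the benchmark \LFU{} break ties.
\end{proposition}

\section{Caching with Experts under an Upload Budget}\label{s:uploads}

We now allow arbitrary policies. Let $\cR_T^*(P)$ be the infimum of $\cR_T^\cA$ over policies that make at most $P$ prefetches in expectation on every request sequence. The total number of uploads is at most the number of misses plus the number of prefetches, so $P$ measures the traffic added by the policy.

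\begin{theorem}\label{thm:upload}
There is an absolute constant $c_0$ such that, for all $C\ge2$, $T\ge c_0C$, $h\in\{0,1,\dots,\infty\}$ and $P\ge0$,
\[
\cR_T^*(P)=\Theta\!\left(\sqrt T+\frac{CT}{P+\sqrt{CT}}\right).
\]
The upper bound is attained by a policy that never makes more than $1+\lceil P/T\rceil$ prefetches in one step.
\end{theorem}

For example, when $T\ge C^2$ we obtain regret $\cO(\sqrt T)$ with $C\sqrt T$ expected prefetches and at most three uploads in any step.

Our policy follows the suggestion in~\cite{bz} of pairing the files of the two virtual caches and storing one file from each pair. The difficulty is that a request can change the pairing, which may force a prefetch whenever different pairs follow different experts. We therefore make all pairs agree most of the time, and let them change sides a few at a time. We use a random threshold, as in lazy online learning~\cite{kv}, together with a random cyclic shift.

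\step{Aligned slots.}
We arrange each virtual cache in slots $1,\dots,C$, so that an item stored in both occupies the same slot in both. On request $f_t$, let $j$ be the slot of $f_t$ if some virtual cache hits, and the slot of \LFU's victim otherwise. Put $f_t$ in slot $j$ of both caches. If a cache misses and its victim is in a slot $j'\ne j$, move its former content of slot $j$ to slot $j'$.

At most one item is moved. That item is absent from the other cache after the step, since slot $j$ of the other cache held either $f_t$ or that cache's victim. So alignment is preserved.

\step{The staggered-threshold policy.}
The policy $\ST(K,L)$ has integer parameters $1\le K\le C$ and $L\ge1$. It draws $U$ uniformly from $\{0,\dots,L-1\}$ and, independently, $\rho$ uniformly from $\{0,\dots,K-1\}$. Slot $i$ receives the threshold
\[
u_i=U+\big((i+\rho)\bmod K\big).
\]
After step $t$, the policy stores the item in slot $i$ of \LRU{} if $\Lambda_t>u_i$, and the item in slot $i$ of \LFU{} otherwise. By alignment, these $C$ items are distinct and include every item common to the two caches, in particular $f_t$.

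\begin{claim}\label{c:st}
The policy $\ST(K,L)$ has regret at most $L+K+T/L$. It makes at most $1+\lceil C/K\rceil$ prefetches in any step, and at most $3CT/L$ in total in expectation.
\end{claim}

\begin{proof}
The function $q(\lambda)=\Pr(u_i<\lambda)$, $\lambda\in\mathbb Z$, does not depend on $i$. It is nondecreasing with increments at most $1/L$. It equals $0$ for $\lambda\le0$ and $1$ for $\lambda\ge L+K$. By alignment, the probability of a miss at step $t$ is
\[
\one\{f_t\notin S_{t-1}^{\LFU}\}-q(\Lambda_{t-1})(\Lambda_t-\Lambda_{t-1}).
\]
Let $Q(\lambda)=\sum_{k<\lambda}q(k)$. Since $|\Lambda_t-\Lambda_{t-1}|\le1$,
\[
Q(\Lambda_t)-Q(\Lambda_{t-1})\le q(\Lambda_{t-1})(\Lambda_t-\Lambda_{t-1})+1/L.
\]
Summing, the expected number of misses is at most $M_T^{\LFU}-Q(\Lambda_T)+T/L$. The regret bound follows from $Q(\lambda)\ge\lambda^+-L-K$ and $M_T^{\LFU}-\Lambda_T^+=\min\{M_T^{\LRU},M_T^{\LFU}\}$.

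A prefetch can occur only in slot $j'$ or in a slot that changes expert. The slots that change expert in one step share a threshold, so there are at most $\lceil C/K\rceil$ of them. There is no prefetch at all if every slot follows one and the same expert both before and after the step. This holds unless
\[
\min\{\Lambda_{t-1},\Lambda_t\}-K<U<\max\{\Lambda_{t-1},\Lambda_t\},
\]
an event of probability at most $K/L$. The expected total is therefore at most $(1+\lceil C/K\rceil)KT/L\le3CT/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upload}]
For the upper bound, suppose first that $P\ge\sqrt{CT}$. Apply Claim~\ref{c:st} with
\[
L=\big\lceil\max\{\sqrt T,\,3CT/P\}\big\rceil,\qquad K=\min\big\{C,\lceil CT/P\rceil\big\}.
\]
The budget is respected, the regret is $\cO(\sqrt T+CT/P)$, and $\lceil C/K\rceil\le\lceil P/T\rceil$.

If $P<\sqrt{CT}$, we recover the bound of~\cite{bb} by the usual lazy simulation. Simulate $\ST(1,\lceil\sqrt{CT}\rceil)$ and, on each miss, evict an item that the simulated policy does not hold after the step. The number of simulated items absent from the real cache starts at $0$, grows by at most one per simulated upload, and drops by one per real miss. So the real misses are at most the simulated misses plus the simulated prefetches. This demand policy has regret $\cO(\sqrt{CT})$.

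For the lower bound, fix a policy with budget $P$ and regret $\cR$. We will find an absolute constant $c>0$ such that, for every $m\in\{1,\dots,C\}$,
\begin{equation}\label{e:trade}
\cR\ge c\sqrt{CT/m}-\frac Pm\,\one\{m<C\}.
\end{equation}
Taking $m=C$ gives $\cR\ge c\sqrt T$. Next let $m=\max\{1,\lceil4P^2/(c^2CT)\rceil\}$. If $m\le C$, then~\eqref{e:trade} gives $\cR\ge\frac c2\sqrt{CT/m}$. If $m>C$, the same inequality follows from $\cR\ge c\sqrt T$. Since $\sqrt{CT/m}=\Omega\big(CT/(P+\sqrt{CT})\big)$, it remains to prove~\eqref{e:trade}.

\step{The request sequence.}
Let $D=\lceil C/m\rceil$, so that $D\le\min\{C,2C/m\}$. Each fresh item below is drawn uniformly from all fresh items. Start with $C-1$ fresh items, repeat them once, and then request $C$ fresh items. Continue with $n=\lfloor(T-3C)/(3D)\rfloor$ rounds of $3D$ requests, and fill the remaining steps with fresh items. If $T\ge12C$, then $n\ge T/(6D)$.

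Let $V$ and $W$ be the caches of \LRU{} and \LFU{} at the start of a round; they contain no dummies. Choose $Z$ uniformly among the three sets $V\setminus W$, $W\setminus V$ and $V\cap W$. Write its items, row by row, in a table with $D$ rows and $m$ columns. For each row in turn, pick a cell uniformly and independently. If it contains an item, request that item and call it \emph{tested}; otherwise request a fresh item. End the round with $2D$ fresh items. This random sequence is independent of the policy's randomness.

\step{The virtual caches stay apart.}
We show that, at the start of each round,
\begin{equation}\label{e:apart}
|V\setminus W|=|W\setminus V|\ge C/6.
\end{equation}
After the first $2C-2$ requests, $\mu_t=2$. By~\eqref{e:mu}, $W$ therefore contains at most one item that has been requested only once. On the other hand, $V$ contains the items of the last $C$ requests. At most $C/3$ of these requests were tests, the others were fresh, and the last two were fresh. So at least $\max\{2,C/3\}$ items of $V$ have been requested only once. This proves~\eqref{e:apart}.

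\step{Hits of the experts and of the policy.}
Within a round, the tested items are distinct and precede all fresh ones. An expert hits all of them if $Z$ is contained in its cache, and none otherwise. Each item of $V\cup W$ is tested with probability $1/(3m)$, and no other item is tested. Each expert thus has $C/(3m)$ expected hits per round.

The policy can hit a tested item only if it held the item at the start of the round or prefetched it earlier in the round. Items of the first kind contribute at most $C/(3m)$ in expectation. An item prefetched during the round is tested later in that round with conditional probability at most $1/m$, even given $Z$. If $m=C$, this probability is $0$, since only the first request of the round can be a test.

A fresh request is a hit with probability at most $C/(N-C-T)\le1/T$. Both experts hit the $C-1$ repeated requests at the start. Finally, the better expert has $|\Lambda_T|/2$ more hits than the average of the two. Altogether,
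\begin{equation}\label{e:avg}
\cR\ge\tfrac12\E|\Lambda_T|-1-\frac Pm\,\one\{m<C\}.
\end{equation}

\step{Fluctuations of the lead.}
Write $\Lambda_T=\xi_1+\dots+\xi_n$, where $\xi_k$ is the contribution of round $k$. We have $|\xi_k|\le D$. By~\eqref{e:apart}, given the earlier rounds, $\xi_k$ is symmetric and the conditional mean of $|\xi_k|$ is at least
\[
\frac23\cdot\frac{C}{6m}\ge\frac D{18}.
\]
Hence $\E\Lambda_T^2\ge nD^2/18^2$. By symmetry, round $k$ increases the fourth moment by at most $6(k-1)D^4+D^4$, so $\E\Lambda_T^4\le3n^2D^4$. H\"older's inequality now gives
\[
\E|\Lambda_T|\ge\frac{(\E\Lambda_T^2)^{3/2}}{(\E\Lambda_T^4)^{1/2}}=\Omega(D\sqrt n)=\Omega\big(\sqrt{CT/m}\big).
\]
For $c_0$ large enough, the term $-1$ in~\eqref{e:avg} is absorbed, and~\eqref{e:trade} follows.
\end{proof}

We can now show that the linear regret in Theorem~\ref{thm:main} is caused by the loss of counters.

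\begin{corollary}\label{cor:persistent}
If $h=\infty$ and $T\ge c_0C$, the minimax regret of selectors is $\Theta(\sqrt{CT})$.
\end{corollary}

\begin{proof}
The lower bound is the case $P=0$ of Theorem~\ref{thm:upload}. For the upper bound, simulate $\ST(1,L)$ with $L=\lceil\sqrt{CT}\rceil$. It follows one expert at a time and changes expert at most $T/L$ times in expectation. At each step, apply the rule of the expert that it follows before that step. By Claims~\ref{c:return} and~\ref{c:st}, the regret is at most $L+1+T/L+2C(1+T/L)=\cO(\sqrt{CT})$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

No learning rule can give a selector sublinear regret when counters survive only $o(T)$ evictions: the optimal regret is then $(v_C+o(1))T$. With permanent counters, selectors are as good as any demand policy up to a constant factor. Prefetching lowers the regret further, from $\sqrt{CT}$ to $\sqrt T$, and we determined the whole trade-off and attained it without bursts. We have not determined the regret of selectors for counter memory proportional to $T$, or the leading constants in Theorem~\ref{thm:upload}. Our selector bounds also do not cover policies that modify the eviction rules themselves, such as the scan-resistant variants of \texttt{Cacheus}.

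\appendix

\section{Proofs of the four claims}\label{app:claims}

\begin{proof}[Proof of Claim~\ref{c:cold}]
Number the requests of the loop $1,2,\dots$, and consider those before the first hit. Each request $u$ loads a copy of $f_u$; let $c_u$ be its counter just after loading. As long as $c_1\le c_2\le\cdots$, both rules rank the cached copies by loading time. These copies are then evicted in the order in which they were loaded.

We prove $c_{u+1}\ge c_u$ by induction. This is clear if $c_u=1$. Otherwise $u>\ell$ and $c_u=c_{u-\ell}+1$. Every step so far caused an eviction, so the copy loaded at $u-\ell$ was evicted at a step $s$ with $u-s-1<h$. Since request $u+1$ is a miss, the copy loaded at $u+1-\ell$ was evicted too, at a step $s'>s$ by the induction hypothesis. Then $(u+1)-s'-1<h$, so its counter was kept, and
\[
c_{u+1}=c_{u+1-\ell}+1\ge c_{u-\ell}+1=c_u.
\]

If the first hit occurs at step $t$, the copy loaded at $t-\ell$ is still cached. So are the $\ell-1$ copies loaded after it.
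\end{proof}

\begin{proof}[Proof of Claim~\ref{c:warm}]
Split the loop into passes of $C+1$ requests. A pass that starts with at most $C-1$ loop items cached has at least two misses, and hence at most $\theta(C+1)$ hits. If all passes are of this kind, we are done.

Otherwise, call the first pass that starts with $C$ loop items cached the \emph{critical} pass. It contains a miss. From its start onward, exactly one loop item is uncached. The victim of each miss is therefore the item of the next miss, which comes at most $C$ steps later. We show that the requests after the critical pass, except for at most $2C$ of them, split into windows of length $C+1$ with at least two misses each. As $(C+1)+2C\le4C$, this proves the claim.

\step{Case $h=0$.}
Let $t_1<t_2<t_3$ be consecutive misses, with $t_1$ in or after the critical pass. At step $t_2$, the item $f_{t_1}$ is cached with counter $1$. Both rules prefer evicting it to evicting an item requested strictly between $t_1$ and $t_2$. Thus $t_3\le t_1+C+1$, and every window of length $C+1$ after the critical pass has two misses.

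\step{Case $h\ge1$.}
An item evicted in or after the critical pass is requested before any further eviction, so it keeps its counter. Order the loop items by counter, with ties broken by recency. This order is the same at the end of the critical pass and of every later pass. Let $y$ be its lowest item. Other items only move up, so $y$ is still lowest just before each of its requests after the critical pass. At those times it is also the least recently requested loop item.

We show that each such request, say at step $t$, is a miss. Let $u<t$ be the preceding miss and $w$ its victim. If $w=y$, we are done. Otherwise the next request to $w$ lies in $(t,u+C]$. Then neither $y$ nor $w$ is requested in $[u,t)$, and $y$ was cached at step $u$. So $y$ was below $w$ in both the recency order and the counter order at step $u$. This contradicts the eviction of $w$.

Each window of length $C+1$ that starts with a request to $y$ therefore starts with a miss, and contains another within the next $C$ steps.
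\end{proof}

\begin{proof}[Proof of Claim~\ref{c:gain}]
Call a request a \emph{gain} if \LFU{} hits and \LRU{} misses. It suffices to show that any $n$ consecutive requests contain at most $\theta n+2C$ gains. We use the fact that, in a stretch of requests to at most $C$ distinct items, \LRU{} can miss only on the first request to each item.

Cut the requests just before each miss of \LFU. The piece before the first miss has at most $C$ gains. Every other piece, called a \emph{segment}, starts with a miss of \LFU{} and requests only the $C$ items that \LFU{} holds after that miss. Thus a segment has at most $C-1$ gains.

Call a segment \emph{pure} if all its requests but the first are gains. We show that a pure segment $(x,w_1,\dots,w_g)$ and the next segment, which starts with some $y$, have at most $C-1$ gains together. The items $w_i$ differ from $x$, and they survived the eviction caused by $x$. By~\eqref{e:mu}, just before that miss the counter of $x$ was at most that of every $w_i$. The item $x$ is requested once in the segment, and each $w_i$ is requested after it. So at the request to $y$, the item $x$ is below every $w_i$ in \LFU's order, and no $w_i$ is evicted. All requests of the two segments, except the first, are therefore to the $C$ items that \LFU{} holds after loading $y$. Each of these items yields at most one gain, and $y$ yields none.

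Scan the segments from left to right, grouping each pure segment with its successor and leaving other segments alone. Every group has at most $C-1$ gains. Every group except possibly the last has at least two other requests, so at most a fraction $\theta$ of its requests are gains. The initial piece and the last group add at most $2C$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:return}]
Rank all items by last request time if $e=\LRU$, and by total request count and then last request time if $e=\LFU$. Place the dummies, in their recency order, above all items not yet requested and below all requested items. This ranking depends only on the requests. A request moves only the requested item, and moves it upward. Rule $e$ evicts the lowest cached item.

Let $H_t$ be the set of the $C-1$ highest items after step $t$. Then $H_t\subseteq H_{t-1}\cup\{f_t\}$, and rule $e$ never evicts an item of $H_{t-1}$ at step $t$. Any cache $S$ that applies rule $e$ at step $t$ thus satisfies
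\begin{equation}\label{e:top}
H_t\setminus S_t\subseteq(H_{t-1}\setminus S_{t-1})\setminus\{f_t\}.
\end{equation}
In particular, the benchmark's cache $S_t^e$ always contains $H_t$.

Let $S$ be the selector's cache, and set
\[
\Psi_t=|H_t\setminus S_t|+|S_t^e\setminus S_t|\le2C.
\]
Within the interval, the first term never increases, by~\eqref{e:top}. There are three cases.
\begin{itemize}
\item If both caches hit, the second term is unchanged.
\item If the benchmark misses, then $S_t^e=H_{t-1}\cup\{f_t\}$. Hence $S_t^e\setminus S_t\subseteq H_{t-1}\setminus S_{t-1}\subseteq S_{t-1}^e\setminus S_{t-1}$, and the second term does not increase.
\item If only the selector misses, it loads an item of $S_t^e$, so the second term does not increase. If $f_t\in H_{t-1}$, the first term decreases. Otherwise $S_t^e=H_{t-1}\cup\{f_t\}$ does not contain the selector's victim, and the second term decreases.
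\end{itemize}
Thus $\Psi$ never increases in the interval, and it decreases whenever only the selector misses.
\end{proof}

\section{Arbitrary tie-breaking}\label{app:ties}

\begin{proof}[Proof of Proposition~\ref{p:ties}]
We may assume that $T$ exceeds a large constant times $C$. Let $A$ be a list of $C-1$ items. Request $A^3$, and then the first $s=\lfloor T/20\rfloor$ requests of a loop over $C$ fresh items. Let $a$ be the number of items of $A$ that the policy still holds.

If $\E a\ge(C-1)/2$, continue the loop until time $T$. Each of the first $\lfloor s/C\rfloor$ passes starts with at least $a$ loop items uncached, while \LRU{} misses only $C$ times in the whole loop. The regret is at least
\[
\frac{C-1}{2}\left\lfloor\frac sC\right\rfloor-C\ge\frac T{80}-\cO(C).
\]

Otherwise, continue with rounds $(A,z_1,z_1,\dots,z_C,z_C)$, using fresh $z_i$ in each round. In \LFU's cache, the items of $A$ have counter at least $3$ and all others have counter at most $2$. So \LFU{} keeps $A$ and has $2C-1$ hits per round.

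Suppose the policy misses an item of $A$ in some round, and so loads it with counter $1$. While that item stays cached, no $z_i$ of the round can be evicted, because $z_i$ is more recent and has counter $2$ at every later miss in the round. The item must therefore leave before the round ends, and it is missed again in the next round. Hence the policy has at most $C+a$ hits per round. The regret is at least
\[
\frac{C-1}{2}\cdot\frac{T-s}{3C-1}-s-\cO(C)\ge\frac1{10}\cdot\frac{19T}{20}-\frac T{20}-\cO(C)\ge\frac T{80}-\cO(C).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{at} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018. arXiv:1803.01548.
\bibitem{smart} S.~Banerjee, A.~Bhatt, and C.~L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.
\bibitem{bz} Y.~Ben Mazziane and X.~Zou. No-regret mixing of LRU and LFU with optimal switching cost. arXiv:2609.07566, 2026.
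\bibitem{bb} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39(1):35--58, 2000.
\bibitem{dlm} R.~Dorrigiv, A.~L\'opez-Ortiz, and J.~I. Munro. On the relative dominance of paging algorithms. \emph{Theoretical Computer Science}, 410, 2009.
\bibitem{eks} Y.~Emek, S.~Kutten, and Y.~Shi. Online paging with a vanishing regret. In \emph{ITCS}, 2021. arXiv:2011.09439.
\bibitem{fiat} A.~Fiat, R.~Karp, M.~Luby, L.~McGeoch, D.~Sleator, and N.~Young. Competitive paging algorithms. \emph{Journal of Algorithms}, 12(4):685--699, 1991.
\bibitem{gramacy} R.~Gramacy, M.~Warmuth, S.~Brandt, and I.~Ari. Adaptive caching by refetching. In \emph{NIPS}, 2002.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.
\bibitem{karlin} A.~Karlin, M.~Manasse, L.~McGeoch, and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11(6):542--571, 1994.
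\bibitem{arc} N.~Megiddo and D.~Modha. ARC: A self-tuning, low overhead replacement cache. In \emph{FAST}, 2003.
\bibitem{cacheus} L.~Rodriguez et al. Learning cache replacement with CACHEUS. In \emph{FAST}, 2021.
\bibitem{lecar} G.~Vietri et al. Driving cache replacement with ML-based LeCaR. In \emph{HotStorage}, 2018.
\end{thebibliography}

\end{document}
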